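\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\nat}{{\mathbb N}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\begin{document}
\sloppy
\title[On recovering the Borel parameter]{On recovering the Borel parameter\\ from compound distributions\\ with Borel summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compound distributions with Borel summands count all claims when each of $N$ initial claims starts a cascade with Poisson offspring of mean $\lambda$. We ask whether $\lambda$ can be recovered from $n$ independent totals if the distribution of $N$ is unknown. The critical case is the tail bound $P\{N=j\}\le Mj^\beta\lambda^j$, which is met by the Bartlett and Delaporte models of Finner, Kern and Scheer. Under this bound, with known $\beta\ge0$ and known, sufficiently large $M$, with $P\{N=0\}$ bounded away from one and $\lambda$ in a compact subinterval of $(0,1)$, the minimax absolute error is of order $(\log\log n/\log n)^2$, and we determine the exact asymptotic constant. If $\lambda^j$ is replaced by $\kappa^j$ with known $\kappa$, identifiability is lost for $\kappa>\lambda$, whereas for $\kappa<\lambda$ we find the optimal polynomial rate in probability, including its logarithmic factor.
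\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Suppose that every insurance claim causes a Poisson number of further claims with mean $\lambda\in(0,1)$. The size $Y$ of the cascade started by one claim has the Borel distribution $P\{Y=k\}=(\lambda k)^{k-1}e^{-\lambda k}/k!$, $k\in\nat$, and $N$ initial claims lead to the total
$$Z=\sum_{i=1}^NY_i,$$
where the $Y_i$ are independent copies of $Y$, independent of $N$. We call $\nu_j=P\{N=j\}$, $j\in\nat_0$, the initial distribution, always assume $\nu_0<1$, and write $p_{\lambda,\nu}(k)=P\{Z=k\}$. A Poisson initial distribution gives the generalized Poisson distribution (GPD); see Consul \cite{Con}.

This note is prompted by Finner, Kern and Scheer \cite{FKS}, who found $p_{\lambda,\nu}$ in closed form for Bartlett and Delaporte initial distributions and for certain shifted Delaporte mixtures. The negative binomial part of these distributions has the same parameter $\lambda$ as the Borel summands, so that
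\begin{equation}\label{crit}
\nu_j\le Mj^\beta\lambda^j\quad\text{ for }j\in\nat
\end{equation}
with suitable $\beta\ge0$ and $M$. In each model $\lambda=1-\Exp[N]/\Exp[Z]$ is the share of consequential claims among all claims. Having several models at hand, one may ask whether this share can be read off the totals without choosing any of them. \emph{When do independent observations $Z_1,\ldots,Z_n$ determine $\lambda$ if $\nu$ is unknown, and how accurately?}

It turns out that the distributions of \cite{FKS} lie exactly on the boundary of identifiability. The parameter is identifiable under \eqref{crit}, but not if any slower geometric decay is admitted. Let $\lambda$ vary in a compact subinterval of $(0,1)$, let $\nu_0$ be bounded away from one, and let $\beta$ and a sufficiently large $M$ be known. Our main result states that under \eqref{crit} the minimax absolute error is asymptotic to
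\begin{equation}\label{rn}
r_n(\lambda)=\frac{\lambda}{1-\lambda}\left(\frac{\beta+2}{\gamma(\lambda)}\cdot\frac{\log\log n}{\log n}\right)^2,
\end{equation}
where $\gamma(\lambda)$ is a boundary derivative of a harmonic function on an explicit plane domain. The lower bound is already forced by data from a Borel distribution or, for large $M$, from a GPD. For a known geometric decay which is strictly faster than in \eqref{crit} the rate is polynomial, and we determine its exact order as well.

Estimation of $\lambda$ is classical when $\nu$ is parametric or $N$ is observed; e.g.\ see \cite{Con} and Farrington, Kanaan and Gay \cite{FKG}. Unobserved numbers of initial cases occur in applied work on outbreak sizes; cf.\ Hens et al.\ \cite{Hen}. In decompounding, as studied in \cite{BG,BP,BMP}, the summand distribution is the nonparametric object and the counting distribution is given or Poisson. We know of no earlier minimax result for $\lambda$ with nonparametric $\nu$. The closest analogue is the estimation of an unknown noise level in deconvolution by Butucea and Matias \cite{BM}, where logarithmic rates occur too. Our method follows the modulus of continuity approach of Donoho and Liu \cite{DL}. Polyanskiy and Wu \cite{PW} evaluate such moduli by complex analysis for linear functionals of a mixing distribution under a known kernel, whereas $\lambda$ is a parameter of the kernel. The role of harmonic measure in analytic continuation from inexact data is classical; e.g.\ see Trefethen \cite{Tre}.

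Section 2 describes how the initial distribution has to change with the Borel parameter and settles identifiability. Section 3 contains the proof of \eqref{rn}. Lighter tails are treated in Section 4, which closes with an overview. Three auxiliary results from complex analysis are proved in the Appendix.

Throughout, $F_j$ denotes the $j$-th coefficient of a power series $F$. The letters $c,C$ stand for positive constants which may change from line to line. They may depend on quantities that have been fixed, but not on $n$, on running indices or on the varying parameters of the model. We write $a\asymp b$ for $ca\le b\le Ca$.

\section{Change of the Borel parameter}

The tree function $T(x)=\sum_{k\ge1}k^{k-1}x^k/k!$ maps the disc $|x|<1/e$ conformally into the unit disc and has the inverse $te^{-t}$. With $x_\lambda=\lambda e^{-\lambda}$ the probability generating function (pgf) of $Y$ is $T(x_\lambda z)/\lambda$. Hence
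\begin{equation}\label{pgf}
\sum_{k=0}^\infty p_{\lambda,\nu}(k)z^k=F(T(x_\lambda z)),\quad\text{ where }\quad F(t)=\sum_{j=0}^\infty\nu_j\lambda^{-j}t^j.
\end{equation}
Whenever two pairs $(\lambda,\nu)$ and $(\mu,\nu')$ are compared, we write $p,p'$ for the compound distributions and $F,H$ for the corresponding series, and we put
$$h=\log\frac{x_\lambda}{x_\mu},\qquad\phi_h(t)=T(e^hte^{-t}),\qquad g=F\circ\phi_h,\qquad D=g-H.$$
These functions are first defined near $t=0$; the continuation of $\phi_h$ is given in Lemma \ref{flow}. From \eqref{pgf} we get
\begin{equation}\label{gD}
g(T(x))=\sum_{k=0}^\infty p(k)\Big(\frac x{x_\mu}\Big)^k,\qquad D(T(x))=\sum_{k=0}^\infty\big(p(k)-p'(k)\big)\Big(\frac x{x_\mu}\Big)^k
\end{equation}
for small $x$, and for $|x|<\min(1,e^{-h})/e$ if $F$ and $H$ converge in the unit disc. Note that $h$ has the sign of $\lambda-\mu$ and that, locally uniformly in $\lambda\in(0,1)$,
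\begin{equation}\label{hlam}
\lambda-\mu\sim\frac{\lambda}{1-\lambda}\,h\quad\text{ as }h\to0.
\end{equation}
The coefficients of $g$ will be compared with the increasing function
$$b(y)=\sum_{\ell=0}^\infty\frac{(y/2)^{2\ell}}{\ell!\,(\ell+1)!}=\frac2\pi\int_{-1}^1e^{yv}\sqrt{1-v^2}\,dv,\qquad y\ge0,$$
which fulfills $b(0)=1$ and $b(y)\ge c\,e^{(1-\eps)y}$ for every fixed $\eps\in(0,1)$.

\begin{lemma}\label{coef}
For $h\ge0$ we have $g_0=F_0$ and
$$g_j\ge F_j+hF_i\,b\big((j-i)\sqrt{2h}\big)\quad\text{ for }1\le i\le j.$$
\end{lemma}
\begin{proof}
Since $g$ is a function of $e^hte^{-t}$, it solves $\partial_hg=\frac t{1-t}\partial_tg$. Thus $\partial_hg_j=\sum_{i=1}^jig_i$ with $g_j=F_j$ at $h=0$. The exponential series of this finite linear system is
$$g_j=F_j+\sum_{\ell=0}^\infty\frac{h^{\ell+1}}{(\ell+1)!}\sum_{i=1}^jiF_i\sum_{i\le i_1\le\cdots\le i_\ell\le j}i_1\cdots i_\ell.$$
The innermost sum is at least $(i+\cdots+j)^\ell/\ell!\ge((j-i)^2/2)^\ell/\ell!$, which proves the assertion.
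\end{proof}

For $i=1$ the innermost sums are Stirling numbers, and expansions of this kind go back at least to Carlitz \cite{Car}. Positivity under a change of the Borel parameter is also familiar from additive coagulation; cf.\ Bertoin \cite{Ber}. What matters here is the growth of the coefficients.

\begin{theorem}\label{ident}
\begin{itemize}
\item[(a)] For $0<\mu<\lambda<1$ and every $\nu$ there is exactly one distribution $\nu'$ with $p_{\mu,\nu'}=p_{\lambda,\nu}$. It fulfills $\limsup_j(\nu_j')^{1/j}>\mu$.
\item[(b)] The map $(\lambda,\nu)\mapsto p_{\lambda,\nu}$ is injective on the set of pairs with $\lambda\in(0,1)$, $\nu_0<1$ and $\limsup_j\nu_j^{1/j}\le\lambda$.
\item[(c)] If $\nu_1=1$ and $\kappa>\lambda$, then for all $\mu<\lambda$ close to $\lambda$ the distribution in {\rm(a)} fulfills $\nu'_0=0$ and $\nu_j'\le\kappa^j$ for $j\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
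By \eqref{gD} the only candidate is $\nu'_j=\mu^jg_j$, which is nonnegative by Lemma \ref{coef}. Comparing coefficients in \eqref{gD} gives $p(k)=\sum_j\nu_j'P\{Y_1'+\cdots+Y_j'=k\}$ with Borel summands of parameter $\mu$, and summation over $k$ shows that $\sum_j\nu_j'=1$. Since $F_i>0$ for some $i\ge1$, Lemma \ref{coef} yields $\limsup_jg_j^{1/j}\ge e^{\sqrt{2h}}>1$. This proves (a), and (b) follows at once. In (c) we have $g=\phi_h/\lambda$. By Lemma \ref{flow}, $|\phi_h(t)-t|\le C\sqrt h$ for $|t|\le1-2\sqrt h$. Hence Cauchy's inequality gives $\nu_j'\le C\sqrt h\,\mu^j(1-2\sqrt h)^{-j}\le\kappa^j$ for $j\ge2$ and small $h$.
\end{proof}

\section{Initial distributions with tails of Delaporte type}

\subsection{The minimax risk}

Fix a nondegenerate compact interval $I\subset(0,1)$ and constants $\beta\ge0$ and $M>1/\min I$. For $\kappa\in(0,1)$ let
$$\cN(\kappa)=\big\{\nu:\ \nu_0\le1-1/M,\ \ \nu_j\le Mj^\beta\kappa^j\text{ for all }j\in\nat\big\}.$$
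In this section the model consists of all pairs with $\lambda\in I$ and $\nu\in\cN(\lambda)$. Uniformly in the model we have $|F(t)|\le C(1-|t|)^{-\beta-1}$, so that $p(k)\le Ce^{-ck}$ by \eqref{pgf}. The tail bound and $\nu_0\le1-1/M$ also provide an $i_0$ such that every $\nu$ has $\nu_i\ge c$ for some $1\le i\le i_0$. Hence Lemma \ref{coef} gives
\begin{equation}\label{glow}
g_j\ge c\,h\,b\big((j-i_0)\sqrt{2h}\big)\quad\text{ for }j\ge i_0,\ h\ge0.
\end{equation}

For $0<\sigma<1/e$ let $K(\sigma)=T(\{|x|\le\sigma\})$. This set lies between the closed discs about $0$ with radii $-T(-\sigma)<T(\sigma)$. For $R>T(\sigma)$ let $\omega(t;\sigma,R)$ be the harmonic function on the ring $\{|t|<R\}\setminus K(\sigma)$ with boundary values $1$ on $\partial K(\sigma)$ and $0$ on $|t|=R$. We define
$$\sigma_\lambda=\sqrt{x_\lambda/e}\in(x_\lambda,1/e)\quad\text{ and }\quad\gamma(\lambda)=-\frac{d}{dt}\,\omega(t;\sigma_\lambda,1)\Big|_{t=1},$$
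the derivative being taken along the real axis. The function $\gamma$ is continuous by Lemma \ref{harm}, and comparison with concentric annuli shows that
$$\frac1{|\log(-T(-\sigma_\lambda))|}\le\gamma(\lambda)\le\frac1{|\log T(\sigma_\lambda)|}.$$

\begin{theorem}\label{main}
Let $I,\beta,M$ be as above and let $r_n$ be given by \eqref{rn}. Then
$$\lim_{n\to\infty}\ \inf_{\hat\lambda_n}\ \sup_{\lambda\in I,\ \nu\in\cN(\lambda)}\frac{\Exp_{\lambda,\nu}|\hat\lambda_n-\lambda|}{r_n(\lambda)}=1,$$
where the infimum is over all estimators based on $n$ independent observations from $p_{\lambda,\nu}$.
\end{theorem}

Put $u=\frac12\log n$. The idea of the proof is that the sample reveals smooth local averages of the coefficients $g_j$ for $j$ up to about $\gamma(\lambda)u$, and no further. A parameter $\mu<\lambda$ can be ruled out if these averages, which are at least about $he^{j\sqrt{2h}}$, exceed $Mj^\beta$ within that range.

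To form the averages, fix $\eps>0$ and for $a>0$ consider the pgf of a shifted binomial distribution,
$$\Pi_a(t)=\sum_j\pi_jt^j=t^{\lceil au\rceil}\Big(\frac{1+t}2\Big)^{\lceil\eps u\rceil}.$$
For a fixed Borel parameter $\lambda$ write $\omega=\omega(\,\cdot\,;\sigma_\lambda,1)$ and $\gamma=\gamma(\lambda)$. As $\omega$ is smooth up to the unit circle and vanishes there, we can choose $\vartheta_0\in(0,1)$ such that for all small $y>0$ and $t=e^{-y+\ii\vartheta}$, $|\vartheta|\le\pi$,
\begin{equation}\label{omega}
0\le\omega(t)\le Cy,\qquad\text{and}\qquad|\omega(t)-\gamma y|\le\eps y\quad\text{ if }|\vartheta|\le\vartheta_0.
\end{equation}
Further, there is $c_0>0$ such that
\begin{equation}\label{binom}
\Big|\frac{1+w}2\Big|^{\eps u}\le e^{-c_0u}\quad\text{ if }|w|\le1\text{ and }|\arg w|\ge\vartheta_0/2.
\end{equation}
Neither $C$ in \eqref{omega} nor $c_0$ depends on $y$.

\subsection{Close distributions have close parameters}

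Let $d(p,p')=\big(\sum_k(\sqrt{p(k)}-\sqrt{p'(k)})^2\big)^{1/2}$ be the Hellinger distance and let $\delta_n=n^{-1/2}(\log n)^2$.

\begin{lemma}\label{upper}
Uniformly over all $\mu<\lambda$ in $I$, $\nu\in\cN(\lambda)$ and $\nu'\in\cN(\mu)$ with $d(p,p')\le2\delta_n$ we have $\lambda-\mu\le(2+o(1))\,r_n(\lambda)$.
\end{lemma}
\begin{proof}
Let the two pairs depend on $n$. Passing to a subsequence we may assume $\lambda\to\lambda_*$, and we let $\omega,\gamma$ refer to $\lambda_*$. By \eqref{hlam} it suffices to show that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac{u\sqrt{2h}}{\log u}\le\frac{\beta+2}\gamma.
\end{equation}
On a fixed small disc about $0$ we have $|D|\le\sum_k|p(k)-p'(k)|\le4\delta_n$ by \eqref{gD}. Hence $g_j\le Mj^\beta+o(1)$ for every fixed $j$. In view of \eqref{glow} this excludes a positive limit point of $h$, so $h\to0$.

Now fix $\sigma<\sigma_{\lambda_*}$ and $R\in(T(\sigma_{\lambda_*}),1)$. For large $n$, Lemma \ref{flow} shows that $D$ is analytic and bounded by $C$ on $|t|\le R$. On $K(\sigma)$ we obtain from \eqref{gD} and the Cauchy--Schwarz inequality
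$$|D|\le d(p,p')\Big(2\sum_k\big(p(k)+p'(k)\big)(\sigma/x_\mu)^{2k}\Big)^{1/2}\le C\delta_n,$$
where we used \eqref{pgf} and $x_\lambda\sigma^2/x_\mu^2\to\sigma^2/x_{\lambda_*}<1/e$. The maximum principle for $\log|D|$ gives $|D(t)|\le C\delta_n^{\,\omega(t;\sigma,R)}$ in the ring. Since $(\sigma,R)$ may be arbitrarily close to $(\sigma_{\lambda_*},1)$, Lemma \ref{harm} yields
$$|D(t)|\le e^{-u\omega(t)+o(u)}$$
uniformly on the circle $|t|=e^{-y}$, for every fixed small $y>0$.

Take $a=\gamma-3\eps$, where $\eps<\min(1,\gamma/3)$. On this circle
$$|D(t)\Pi_a(1/t)|\le e^{u((\gamma-2\eps)y-\omega(t))+o(u)}\,\Big|\frac{1+t}2\Big|^{\eps u}.$$
We fix $y$ with $\gamma y<c_0$. Then the right-hand side tends to zero uniformly, by \eqref{omega} for $|\vartheta|\le\vartheta_0$ and by \eqref{binom} otherwise. Averaging over the circle we get $\sum_j\pi_j(g_j-H_j)\to0$. Consequently $g_j\le Cu^\beta$ for some $j\ge au$, and \eqref{glow} gives
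$$h\exp\big((1-\eps)(au-i_0)\sqrt{2h}\big)\le Cu^\beta.$$
So either $h<u^{-2}$ or $(1-\eps)(au-i_0)\sqrt{2h}\le(\beta+2)\log u+C$. Letting $\eps\downarrow0$ proves \eqref{goal}.
\end{proof}

\subsection{Parameters which cannot be distinguished}

The next lemma turns an approximation of $g$ into an initial distribution. Let $J=\lceil(\log n)^{3/2}\rceil$ and $\chi^2(p,p')=\sum_k(p(k)-p'(k))^2/p'(k)$ with $0/0=0$.

\begin{lemma}\label{trunc}
Let $\mu<\lambda$ in $I$, $\nu\in\cN(\lambda)$ and $m\asymp\log n$ depend on $n$, with $h\to0$. Let $H^*$ be a real power series with $|H^*_j|\le C\rho^{-j}$ for $j\ge1$, where $\rho\to1$, and suppose that
$$|g-H^*|\le\eta_n\quad\text{ on }K(\sigma_\mu e^{1/m})$$
for some $\eta_n\ge1/n$. Put $\nu_0'=\nu_0$, $\nu_j'=\mu^jH_j^*$ for $2\le j\le J$, $\nu_j'=0$ for $j>J$ and $\nu_1'=1-\sum_{j\ne1}\nu_j'$. Then $|\nu_1'-\mu H_1^*|\le C\eta_n$ for large $n$. If $\nu'$ is nonnegative and $\nu_1'\ge c$, then $\chi^2(p,p')\le Cm^{3/2}\eta_n^2$.
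\end{lemma}
\begin{proof}
The set $K(\sigma_\mu e^{1/m})$ lies in a fixed disc of radius less than one, where the terms of $H^*$ with $j>J$ add up to $o(1/n)$. It contains $0$ and $\mu=T(x_\mu)$, and $g(0)=\nu_0=H(0)$, $g(\mu)=1=H(\mu)$. Hence $H_0-H_0^*$ and $H_1-H_1^*$ are $O(\eta_n)$, and $|D|\le C\eta_n$ on this set.

We have $p(0)=p'(0)$, and Stirling's formula gives $p'(k)\ge c\nu_1'k^{-3/2}(ex_\mu)^k$ for $k\ge1$. With $e_k=(p(k)-p'(k))x_\mu^{-k}$, Parseval's identity and \eqref{gD} lead to
$$\chi^2(p,p')\le C\sum_kk^{3/2}e_k^2\sigma_\mu^{2k}\le Cm^{3/2}\sum_ke_k^2(\sigma_\mu e^{1/m})^{2k}\le Cm^{3/2}\eta_n^2,$$
as asserted.
\end{proof}

We will use that the total variation distance between samples of size $n$ from $p$ and $p'$ is at most $\frac12((1+\chi^2(p,p'))^n-1)^{1/2}$; e.g.\ see section 2.4 in \cite{Tsy}.

\begin{theorem}\label{lower}
Let $\lambda$ be an interior point of $I$. Let $\nu\in\cN(\lambda)$ fulfill $\nu_1>0$, $\nu_j<Mj^\beta\lambda^j$ for all $j\in\nat$ and $\limsup_j\nu_j^{1/j}<\lambda$. Then for every $\xi\in(0,2)$ there are $\mu=\mu_n$ and $\nu'=\nu'^{(n)}\in\cN(\mu_n)$ such that $\lambda-\mu_n\sim\xi\,r_n(\lambda)$ and $n\chi^2(p,p')\to0$.
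\end{theorem}
\begin{proof}
Put $\tau=\sqrt{\xi/2}\,(\beta+2)/\gamma$ and define $\mu$ by $\sqrt{2h}=\tau(\log u)/u$. Then $\lambda-\mu\sim\xi r_n(\lambda)$ by \eqref{hlam}. Choose $\eps\in(0,1)$ with
\begin{equation}\label{tau}
(1+\eps)(\gamma+3\eps)\tau<\beta+2
\end{equation}
and let $\rho=1-(1+\eps)\sqrt{2h}$. Fix $R>1$ smaller than the radius of convergence of $F$. By Lemma \ref{flow}, $g$ is analytic on $\{|t|\le R,\ |1-t|\ge1-\rho\}$, and there $|g-F|\le Ch/|1-t|$. Lemma \ref{coef} and Cauchy's formula on $|t|=\rho$ give
\begin{equation}\label{gtwo}
ch\le g_j-F_j\le Ch\log(1/h)\,\rho^{-j}\quad\text{ for }j\in\nat.
\end{equation}

We first cut off the tail of $g$ smoothly. Let $\pi_j$ be the coefficients of $\Pi_a$ with $a=\gamma+2\eps$, and let $\bar\pi_j=\pi_0+\cdots+\pi_j$. Since $\sum_j\bar\pi_jw^j=\Pi_a(w)/(1-w)$, we have for $t=e^{-y+\ii\vartheta}$ and large $n$
$$U(t):=\sum_j\bar\pi_jg_jt^j=\frac1{2\pi\ii}\oint_\Gamma\frac{g(\zeta)\,\Pi_a(t/\zeta)}{\zeta-t}\,d\zeta.$$
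Here the circle $|\zeta|=\rho$ has been deformed into the boundary $\Gamma$ of
$$\{|\zeta|\le\rho\}\cup\{|\zeta|\le R,\ |\arg\zeta|\ge\vartheta_0/2\},$$
on which $g$ is bounded. If $|\vartheta|\le\vartheta_0$, then \eqref{omega} gives
$$|\Pi_a(t/\zeta)|\le e^{-ayu+o(u)}\le e^{-u\omega(t)-\eps yu+o(u)}.$$
If $|\vartheta|>\vartheta_0$, then $|t/\zeta|\le1/R$ or $|\arg(t/\zeta)|\ge\vartheta_0/2$. By \eqref{binom} we get $|\Pi_a(t/\zeta)|\le e^{-c_1u}$ in both cases, with $c_1>0$ independent of $y$. Fix $y$ so small that $\omega\le c_1/2$ on $|t|=e^{-y}$. Then for some $c_2\in(0,\frac12)$
$$|U(t)|\le Ce^{-u\omega(t)-2c_2u}\quad\text{ for }|t|=e^{-y}.$$

Next we imitate $U$ by a series with very small coefficients. We apply Lemma \ref{approx} to the ring with parameters $(\sigma_\lambda,1)$ and with $m=\lceil u/\log Q\rceil$, where $Q$ is defined in Lemma \ref{harm}, and put
$$B(t)=\frac1{2\pi\ii}\oint_{|\zeta|=e^{-y}}U(\zeta)A_\zeta(t)\,d\zeta.$$
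Comparison with Cauchy's formula for $U$ shows that
$$|U-B|\le Ce^{-u-2c_2u}=Cn^{-1/2-c_2}\ \text{ on }K(\sigma_\lambda e^{1/m}),\qquad|B_j|\le Ce^{-2c_2u}\ \text{ for }j\in\nat.$$
Replacing the $B_j$ by their real parts preserves both bounds, since $U$ is real and $K(\sigma)$ is symmetric about the real axis.

Now let $H^*=g-(1-e^{-c_2u})(U-B)$. By \eqref{gtwo}, for large $n$ and all $j\in\nat$,
$$0<e^{-c_2u}ch-Ce^{-2c_2u}\le H_j^*\le g_j+Ce^{-2c_2u}\le C\rho^{-j}.$$
Let $J_1=(\gamma+3\eps)u+O(1)$ be the degree of $\Pi_a$. The expression $h\log(1/h)\rho^{-j}j^{-\beta}$ is log-convex in $j$. It tends to zero at $j=1$, and by \eqref{tau} also at $j=J_1$, where it equals $u^{(1+\eps)(\gamma+3\eps)\tau-\beta-2+o(1)}$. Since $\sup_{j\ge1}F_jj^{-\beta}<M$, it follows that $H_j^*\le Mj^\beta$ for $1\le j\le J_1$. For $J_1<j\le J$ we have $\bar\pi_j=1$ and $g_j\le e^{o(u)}$, so that $H_j^*\le e^{-c_2u}g_j+Ce^{-2c_2u}\to0$ uniformly.

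As $\sigma_\mu<\sigma_\lambda$, Lemma \ref{trunc} applies with $\eta_n=Cn^{-1/2-c_2}$. It gives $\nu_1'\to\nu_1\in(0,M\lambda)$, hence $\nu'\in\cN(\mu)$ for large $n$, and $n\chi^2(p,p')\le Cm^{3/2}n^{-2c_2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{lower} with $\nu_1=1$. The total variation distance between the two samples tends to zero, so that, uniformly over all estimators,
$$\Exp_{\lambda,\nu}|\hat\lambda_n-\lambda|+\Exp_{\mu,\nu'}|\hat\lambda_n-\mu|\ge(1-o(1))(\lambda-\mu).$$
Since $r_n(\mu)\sim r_n(\lambda)$ and $\xi<2$ is arbitrary, the lower limit is at least one.

Conversely, let $\hat p$ be the empirical distribution and let
\begin{equation}\label{conf}
\Lambda_n=\{\mu\in I:\ d(\hat p,p_{\mu,\nu'})\le\delta_n\text{ for some }\nu'\in\cN(\mu)\}.
\end{equation}
We take $\hat\lambda_n=\frac12(\inf\Lambda_n+\sup\Lambda_n)$, or any point of $I$ if $\Lambda_n$ is empty. From $p(k)\le Ce^{-ck}$ we obtain
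$$\Exp[d(\hat p,p)^2]\le\sum_k\min\big(1/n,2p(k)\big)\le\frac{C\log n}n.$$
Hence $d(\hat p,p)\le\delta_n$, and thus $\lambda\in\Lambda_n$, except with probability at most $C(\log n)^{-3}=o(r_n(\lambda))$. In that case Lemma \ref{upper} and the continuity of $\gamma$ bound the diameter of $\Lambda_n$ by $(2+o(1))r_n(\lambda)$, so $|\hat\lambda_n-\lambda|\le(1+o(1))r_n(\lambda)$. All bounds are uniform in the model.
\end{proof}

\begin{remark}
For large $M$, Theorem \ref{lower} applies to any given Poisson initial distribution. A sample from a GPD with parameter $\lambda$ is then asymptotically indistinguishable from a sample whose Borel parameter is smaller by almost $2r_n(\lambda)$ and whose initial distribution has finite support and obeys the corresponding bound \eqref{crit}. The root-$n$ accuracy of a parametric fit therefore rests on an assumption which no goodness-of-fit test can confirm.
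\end{remark}

\section{Initial distributions with lighter tails}

We now fix $\kappa\in(0,\min I)$, assume $M\kappa>1$, and consider the smaller model $\lambda\in I$, $\nu\in\cN(\kappa)$. Here $F$ converges for $|t|<\lambda/\kappa$, so the point $1$ lies inside the relevant ring. Let
$$\alpha(\lambda)=\omega(1;\sigma_\lambda,\lambda/\kappa)\in(0,1),\qquad s_n(\lambda)=n^{-\alpha(\lambda)/2}(\log n)^{\beta+\frac12-(\beta+\frac54)\alpha(\lambda)}.$$

\begin{theorem}\label{light}
Let $0<\kappa<\min I$, $\beta\ge0$ and $M\kappa>1$. There are estimators with
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\lambda\in I,\ \nu\in\cN(\kappa)}P_{\lambda,\nu}\{|\hat\lambda_n-\lambda|>Ls_n(\lambda)\}=0.$$
Conversely, for every interior point $\mu$ of $I$ there are $c>0$ and $\lambda_n\to\mu$ such that for large $n$ every estimator fulfills
$$\max_{\lambda\in\{\mu,\lambda_n\}}\ \sup_{\nu\in\cN(\kappa)}P_{\lambda,\nu}\{|\hat\lambda_n-\lambda|\ge c\,s_n(\lambda)\}\ge\frac14.$$
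\end{theorem}

For $\mu\in I$ we abbreviate $\sigma=\sigma_\mu$, $R=\mu/\kappa$ and $\alpha=\alpha(\mu)$, and take $\Phi$ and $Q$ from Lemma \ref{harm}. Let $m$ be the least integer with $Q^m\ge n^{1/2}(\log n)^{\beta+5/4}$. Then $m\asymp\log n$ and
\begin{equation}\label{balance}
s_n(\mu)\asymp m^{\beta+1/2}Q^{-\alpha m}\asymp n^{-1/2}m^{-3/4}Q^{(1-\alpha)m}.
\end{equation}
Since $\alpha$ is Lipschitz continuous by Lemma \ref{harm}, we have $s_n(\lambda)\asymp s_n(\mu)$ whenever $|\lambda-\mu|\le1/\log n$.

Uniformly in the model, $F'(1)\ge1/M$, and $F',F''$ are bounded near $1$. For small $r\ge2\sqrt{|h|}$, Taylor's formula in $h$ and Lemma \ref{flow} therefore give
\begin{equation}\label{pole}
g(t)=F(t)+h\,\frac{tF'(t)}{1-t}+O(h^2r^{-3})\quad\text{ for }|t-1|=r.
\end{equation}
Our estimator extracts the residue of the middle term. With $\psi=(\Phi(1)/\Phi)^m$ define
$$w_\mu(k)=\frac1{2\pi\ii}\oint_{\partial K(\sigma)}\Big(\frac{te^{-t}}{x_\mu}\Big)^k\psi(t)\,dt\quad\text{ for }k\in\nat_0.$$

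\begin{lemma}\label{weights}
Uniformly for $\lambda,\mu\in I$ with $|\lambda-\mu|\le3(\log n)^{-3}$ and $\nu\in\cN(\kappa)$ we have
$$\Exp_{\lambda,\nu}[w_\mu(Z)]=(1+o(1))\,hF'(1)+O(s_n(\mu))\quad\text{ and }\quad\Exp_{\lambda,\nu}|w_\mu(Z)|^2\le Cn\,s_n(\mu)^2.$$
\end{lemma}
\begin{proof}
By \eqref{gD} the expectation is $\frac1{2\pi\ii}\oint_{\partial K(\sigma)}g\psi\,dt$. By Lemma \ref{flow} this equals the integral over $|t|=R(1-1/m)$ minus the integral over $|t-1|=1/m$. On the small circle $|\psi|\le C$, and by \eqref{pole} its contribution is $hF'(1)+O(h^2m^2)$, where $|h|\le Cm^{-3}$. On the large circle $|\psi|\le CQ^{-\alpha m}$ and $|g-F|\le C|h|m^{\beta+2}\le Cm^\beta$, and the $L^2$ norm of $F$ is at most $Cm^{\beta+1/2}$ by Parseval's identity. Now \eqref{balance} gives the first assertion.

By the Borel--Tanner formula (see \cite{FKS}) the coefficient of $x^k$ in $T(x)^j$, $1\le j\le k$, is $jk^{k-j-1}/(k-j)!\le jk^{k-1}/k!$. Since $F'(1)\le C$, this yields $p(k)\le C(k+1)^{-3/2}(ex_\lambda)^k$. Thus
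$$\Exp|w_\mu(Z)|^2\le C\sum_k\frac{e^{hk}|v_k|^2}{(k+1)^{3/2}},\qquad v_k=\frac1{2\pi\ii}\oint_{|x|=\sigma}\Big(\frac x\sigma\Big)^k\psi(T(x))T'(x)\,dx.$$
On this circle $|\psi(T(x))|=V:=Q^{(1-\alpha)m}$, so $\sum_k|v_k|^2\le CV^2$. Moving the contour to $|x|=\sigma e^{\pm y}$ with a fixed small $y>0$, we get from Lemma \ref{harm}
$$|v_k|\le CV\min\big(e^{ky-cm},e^{-ky+Cm}\big).$$
Hence the terms outside a range $c'm\le k\le C'm$ add up to $O(V^2e^{-cm})$, and those inside to $O(V^2m^{-3/2})$. By \eqref{balance} this is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
We start with a pilot estimator. Let $\tilde\lambda_n$ be any point of the set \eqref{conf} formed with $\cN(\kappa)$ in place of $\cN(\mu)$, or any point of $I$ if that set is empty. Consider two pairs of the model with $d(p,p')\le2\delta_n$. By Lemma \ref{upper} we have $h\to0$ uniformly. Fix a small $r>0$ with $1+2r<\min I/\kappa$. Then $D$ is analytic and bounded on $\{|t|\le1+2r,\ |t-1|\ge r/2\}$, and $|D|\le4\delta_n$ on a fixed disc about $0$. The maximum principle for $\log|D|$ gives $|D|\le C\delta_n^c$ on $|t-1|=r$. By \eqref{pole} the integral of $D$ over this circle is $-2\pi\ii hF'(1)+O(h^2)$, so $|h|\le C\delta_n^c$. Therefore $|\tilde\lambda_n-\lambda|\le(\log n)^{-3}$ with probability tending to one uniformly.

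Define a grid in $I$ by $\mu_0=\min I$ and $\mu_{i+1}=\mu_i+s_n(\mu_i)$. Among the grid points within $2(\log n)^{-3}$ of $\tilde\lambda_n$ let $\hat\lambda_n$ minimize $|S(\mu)|$, where $S(\mu)=\frac1n\sum_{\ell=1}^nw_\mu(Z_\ell)$. Write $s=s_n(\lambda)$. Within $3(\log n)^{-3}$ of $\lambda$ the grid has spacing of order $s$, and Lemma \ref{weights} gives
$$c_3|\mu-\lambda|-Cs\le|\Exp[S(\mu)]|\le C|\mu-\lambda|+Cs,\qquad\Exp\big|S(\mu)-\Exp[S(\mu)]\big|^2\le Cs^2$$
for some $c_3>0$. Suppose that the pilot estimator is accurate but $|\hat\lambda_n-\lambda|>Ls$. Then either $|S|\ge c_3Ls/2$ at the grid point nearest to $\lambda$, or $|S(\mu)|\le c_3|\mu-\lambda|/2$ at some grid point with $Ls<|\mu-\lambda|\le3(\log n)^{-3}$. For large $L$, Chebyshev's inequality bounds the probability of these events by $CL^{-2}+C\sum_{i\ge0}(L+ci)^{-2}\le C/L$. This proves the first part.

For the second part fix $\mu$ and define $\lambda=\lambda_n$ by $h=\eps s_n(\mu)$, where $\eps>0$ will be chosen small. The constants below do not depend on $\eps$. Fix $\eta\in(0,M/2)$ with $\eta\sum_{j\ge2}j^\beta\kappa^j\le\frac14$. Let $\nu_j=\eta j^\beta\kappa^j$ for $2\le j\le J$ and put the remaining mass on $j=1$. By Lemma \ref{flow} the function $U=g-F$ fulfills $|U|\le ChJ^{\beta+2}=o(1)$ on $|\zeta|=R$ and $|U|\le Chm$ on $|\zeta-1|=1/m$. In Cauchy's formula for $U$ on the region between these circles we replace the kernel on the small circle by the series $A_\zeta$ of Lemma \ref{approx}. This gives
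$$B(t)=\frac1{2\pi\ii}\oint_{|\zeta|=R}\frac{U(\zeta)}{\zeta-t}\,d\zeta-\frac1{2\pi\ii}\oint_{|\zeta-1|=1/m}U(\zeta)A_\zeta(t)\,d\zeta,$$
and as before we may take the coefficients of $B$ to be real. On the small circle $\omega(\zeta;\sigma,R)=\alpha+O(1/m)$. Hence Lemma \ref{approx} and \eqref{balance} show that for large $n$
\begin{align*}
|U-B|&\le ChQ^{-(1-\alpha)m}\le C\eps\,n^{-1/2}m^{-3/4}&&\text{on }K(\sigma e^{1/m}),\\
|B_j|&\le\big(o(1)+ChQ^{\alpha m}m^{-\beta-1/2}j^\beta\big)R^{-j}\le C\eps\,j^\beta R^{-j}&&\text{for }j\in\nat.
\end{align*}
Apply Lemma \ref{trunc} to $H^*=F+B$. As $(\mu/\lambda)^J\to1$, we get $\nu_j'=(\eta+O(\eps))j^\beta\kappa^j$ for $2\le j\le J$. For small $\eps$ this lies in $[0,2\eta j^\beta\kappa^j]$, so that $\nu_1'\in[\frac12,1]$ and $\nu'\in\cN(\kappa)$. Moreover $n\chi^2(p,p')\le C\eps^2$, and for small $\eps$ the two samples have total variation distance at most $\frac12$. Every estimator then errs by at least $(\lambda_n-\mu)/2$ with probability at least $\frac14$ under one of the two pairs, and \eqref{hlam} completes the proof.
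\end{proof}

Table 1 gives an overview of the three regimes. Each example requires a sufficiently large $M$; in the table $m$ is the order of the negative binomial part and $k$ is the index of the mixture, as in \cite{FKS}. The last row follows from Theorem \ref{ident}(c). Comparison with concentric annuli shows that $\alpha(\lambda)\to0$ as $\kappa\uparrow\lambda$ and $\alpha(\lambda)\to1$ as $\kappa\downarrow0$. Our estimators use the constants of the tail bound, and we have not studied adaptation to them.

\begin{table}[ht]
\small
\begin{tabular}{|c|l|l|}\hline
$\nu\in\cN(\kappa)$ & examples of $\nu$ & optimal error\\ \hline\hline
$\kappa<\lambda$ & deterministic, Poisson & order $s_n(\lambda)$ in probability\\ \hline
 & also Bartlett ($\beta=0$), & \\
$\kappa=\lambda$ & Delaporte ($\beta=m-1$), & $(1+o(1))\,r_n(\lambda)$ in mean\\
 & shifted Delaporte mixture ($\beta=2k-2$) & \\ \hline
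$\kappa>\lambda$ & also negative binomial with parameter $\kappa$ & $\lambda$ is not identifiable\\ \hline
\end{tabular}
\vspace*{1ex}
\caption{\small Recovery of $\lambda$ under the bound $\nu_j\le Mj^\beta\kappa^j$.}
\end{table}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{theorem}{0}

It remains to prove the analytic facts used above. We begin with the continuation of $\phi_h$.

\begin{lemma}\label{flow}
Fix $\eps\in(0,1)$ and $R>0$. For small $|h|$ the function $\phi_h$ continues analytically to $\{|t|\le R,\ |1-t|\ge(1+\eps)\sqrt{2|h|}\}$, and there
$$\partial_h\phi_h=\frac{\phi_h}{1-\phi_h},\qquad|1-\phi_h(t)|\ge c|1-t|,\qquad|\phi_h(t)-t|\le\frac{C|h|}{|1-t|}.$$
\end{lemma}
\begin{proof}
Let $h\neq0$ and solve $\partial_s\phi=\phi/(1-\phi)$ with initial value $t$, for $s$ between $0$ and $h$. We have $\partial_s(1-\phi)^2=-2\phi$. As long as the solution exists and $|\phi-t|\le\eps$, we get
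$$|(1-\phi)^2-(1-t)^2|\le2|h|(1+\eps+|1-t|)\le\Big(\frac1{1+\eps}+\sqrt{2|h|}\Big)|1-t|^2.$$
For small $|h|$ this gives $|1-\phi|\ge c|1-t|$, and hence $|\phi-t|\le C|h|/|1-t|\le C\sqrt{|h|}<\eps$. So the solution exists up to $s=h$, and it depends analytically on $t$. Since $\phi e^{-\phi}=e^ste^{-t}$, it agrees with $T(e^ste^{-t})$ near $t=0$.
\end{proof}

\begin{lemma}\label{harm}
Let $(\sigma,R)$ vary in a compact subset of $\{0<\sigma<1/e,\ R>T(\sigma)\}$. Then $\omega=\omega(\,\cdot\,;\sigma,R)$ extends harmonically to a neighbourhood of fixed width of the closed ring. The extension has uniformly bounded derivatives of each order and is at least $1$ inside $K(\sigma)$. On the closed ring $\omega$ depends Lipschitz continuously on $(\sigma,R)$, and $\gamma$ is continuous. There are $Q>1$, bounded away from $1$ and $\infty$, and an analytic function $\Phi$ on this neighbourhood with $|\Phi|=Q^{-\omega}$, which maps the ring conformally onto $\{1/Q<|w|<1\}$.
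\end{lemma}
\begin{proof}
Apply the Schwarz reflection principle to $\omega$ across $|t|=R$ and to $\omega(T(x))-1$ across $|x|=\sigma$. The extension takes values in $[-1,2]$, so its derivatives are uniformly bounded on a smaller neighbourhood. For two close parameters, the two functions differ by $O(|\sigma-\sigma'|+|R-R'|)$ on the boundary of either ring, and hence in that ring. If $R=R'=1$, reflection extends this bound to a disc about $1$, which shows that $\gamma$ is continuous. Finally, let $\Phi$ be the conformal map onto an annulus $\{1/Q<|w|<1\}$ which preserves the outer boundary. Then $\log|\Phi|=-\omega\log Q$, and $\Phi$ extends by the same reflections. Monotonicity of the conformal modulus gives $R/T(\sigma)\le Q\le R/|T(-\sigma)|$.
\end{proof}

The last lemma is a variant of Hermite's remainder formula; cf.\ Walsh \cite{Wal}. The factor $m^{-1/2}$ comes from damping an oscillatory integral at the inflection points of its phase, a device used e.g.\ by Kenig, Ponce and Vega \cite{KPV}.

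\begin{lemma}\label{approx}
Fix $\sigma,R$, a compact subset of the open ring and $\beta\ge0$. For $\zeta$ in this subset and large $m\in\nat$ there are power series $A_\zeta(t)=\sum_jA_{\zeta,j}t^j$, continuous in $\zeta$, with
\begin{align*}
\Big|\frac1{\zeta-t}-A_\zeta(t)\Big|&\le CQ^{-m(1-\omega(\zeta))}&&\text{for }t\in K(\sigma e^{1/m}),\\
|A_{\zeta,j}|&\le CQ^{m\omega(\zeta)}m^{-1/2}\min(1,j/m)^\beta R^{-j}&&\text{for }j\in\nat.
\end{align*}
\end{lemma}
\begin{proof}
Write $\Phi(Re^{\ii\vartheta})=e^{\ii\varphi(\vartheta)}$. The periodic analytic function $\varphi''$ does not vanish identically, since otherwise $\Phi$ would be a multiple of $t$ and $K(\sigma)$ a disc about $0$. Let $q$ be the monic polynomial with zeros $Re^{\ii\vartheta}$, where $\vartheta$ runs through the zeros of $\varphi''$ in $[0,2\pi)$ with multiplicity. Then $|q(Re^{\ii\vartheta})|\le C|\varphi''(\vartheta)|$. With $\Psi=q\Phi^m$ we have $|\Psi(\zeta)|\asymp Q^{-m\omega(\zeta)}$, and we define
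$$A_\zeta(t)=\frac1{2\pi\ii\,\Psi(\zeta)}\oint_{|s|=R}\frac{\Psi(s)\,ds}{(s-\zeta)(s-t)}\quad\text{ for }|t|<R.$$
For $t\in\partial K(\sigma e^{1/m})$ move the contour to $\partial K(\sigma')$ with a fixed $\sigma'$ slightly below $\sigma$. The residues are $1/(\zeta-t)$ and $\Psi(t)/(\Psi(\zeta)(t-\zeta))$. By Lemma \ref{harm}, $|\Psi|\le CQ^{-m}$ both at $t$ and on the new contour. This proves the first bound on the boundary of $K(\sigma e^{1/m})$, and the maximum principle extends it to the interior.

For the coefficients we have
$$2\pi R^j\Psi(\zeta)A_{\zeta,j}=\int_0^{2\pi}e^{\ii m\theta(\vartheta)}f(\vartheta)\,d\vartheta,\qquad\theta=\varphi-\frac jm\,\vartheta,\quad f=\frac{q(Re^{\ii\vartheta})}{Re^{\ii\vartheta}-\zeta}.$$
Insert $e^{\ii m\theta}=(1+m\theta'^2)^{-1}(1-\ii\theta'\partial_\vartheta)e^{\ii m\theta}$ and integrate by parts; the boundary terms cancel by periodicity. Since $|f|\le C|\theta''|\le C$ and $|f'|\le C$, the modulus of the integral is at most
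$$C\int_0^{2\pi}\frac{|\theta''|+|\theta'|}{1+m\theta'^2}\,d\vartheta\le Cm^{-1/2}.$$
Here we used $|v|/(1+mv^2)\le m^{-1/2}$ and substituted $v=\theta'$ on each of the finitely many intervals where $\varphi'$ is monotone. Finally, move the contour in the definition of $A_\zeta$ to a fixed, slightly smaller circle, on which $|\Phi|\le e^{-c}$. This bounds the same integral by $Ce^{-cm+Cj}$, which is exponentially small in $m$ for $j\le c'm$. The two estimates together give the second bound.
\end{proof}

\end{document}
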